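# Optimal estimation of a sparse plus unstructured covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a covariance matrix $\Sigma=A+B$, where $A$ is sparse, $B$ has full rank and an arbitrary spectrum, and the dimension is proportional to the sample size. We propose a tuning-free, polynomial-time estimator: a cross-validated noncommutative polynomial in the thresholded and the sample covariance matrices. For Gaussian data we determine the asymptotic minimax risk, including its constant, and show that this estimator attains it for every spectrum and every aspect ratio. When the eigenvectors of $B$ are uniformly random and an explicit one-dimensional condition holds, it also attains the Bayes risk of an oracle who knows $A$ and the eigenvalues of $B$. Weighted combinations of thresholding and shrinkage can be worse by an arbitrarily large factor.

*Keywords:* Thresholding, Nonlinear shrinkage, Minimax risk, Bayes risk, Free probability.

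*2020 MSC:* 62H12, 62C20, 60B20

## 1. Introduction

When the dimension $p$ is comparable to the sample size $n$, the sample covariance matrix $S$ is inconsistent and has to be regularized. Two families of methods dominate the literature.

Shrinkage methods keep the eigenvectors of $S$ and correct its eigenvalues. Ledoit and Wolf [12] found the best linear correction. The best nonlinear one was identified by Ledoit and Péché [11] and made feasible by Ledoit and Wolf [13] and, through sample splitting, by Lam [10]. These results give exact constants, but only within the class of rotation-equivariant estimators, which cannot use sparsity.

Thresholding methods act on the entries of $S$; see Bickel and Levina [2], Rothman et al. [15] and Cai and Liu [4]. They are consistent for sparse matrices, but they discard any component that is spread over many small entries. Agarwal et al. [1] and Fan et al. [6] obtained convergence rates when that component has exactly or approximately low rank.

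Yang, Liu and Pan [19] asked what should be done when $\Sigma=A+B$, with $A$ sparse and $B$ without special structure. In their experiments $B$ is a randomly rotated matrix of full rank. They proposed a cross-validated weighted average of a thresholding estimator and a shrinkage estimator, and compared it with the best such average. Related combinations appear in Bodnar et al. [3], Huang and Fryzlewicz [8] and Thornton [18]. To our knowledge, neither the smallest achievable risk in this model nor an estimator achieving it was known.

This article answers the question by multiplying the two estimators instead of averaging them. We regress a held-out sample covariance matrix on all short products of the thresholded matrix and the sample covariance matrix. The main results are as follows.

1. The estimator is asymptotically minimax, with an explicit constant, for every spectrum of $B$ and every limit of $p/n$ (Theorem 2).
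2. If $B$ is randomly rotated and Condition (C5) holds, it is optimal among all estimators for each individual $A$, including estimators that are told $A$ and the spectrum of $B$ (Theorem 3).
3. Exhaustive search removes (C5), at the price of a vanishing fraction of the sample. It also attains the minimax constant with no assumption on the eigenvectors of $B$ (Theorem 4).
4. Weighted estimators can lose an unbounded factor, even with oracle weights and oracle nonlinear shrinkage (Theorem 5).

Theorem 3 is the main difficulty. Since $A$ destroys rotation invariance, the posterior mean does not commute with $S$ and the usual eigenvalue calculation is unavailable. We instead approximate posterior sampling by a contracting diffusion whose steps are matrix polynomials. This device comes from work on convex matrix models by Guionnet and Shlyakhtenko [7] and Jekel [9]. Our prior is singular and has nonconvex support, so their theorems do not apply. We run the diffusion on the latent Gaussian noise generated by $A$, which requires control of the score only on the limiting sample spectrum. Polynomials in a single matrix were used for rotation-invariant denoising by Semerjian [16].

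Section 2 describes the estimator and the benchmarks, Section 3 states the theory, and Section 4 gives the comparison with weighted estimators. All proofs are in the Appendix.

## 2. Methodology

Let $x_1,\dots,x_n$ be i.i.d. $N(0,\Sigma)$ vectors in $\mathbb R^p$. Put $X=n^{-1/2}(x_1,\dots,x_n)$ and $S=XX^\top$. We write $\|M\|$ for the spectral norm. For matrices with $p$ rows we set
$$\langle M,N\rangle=p^{-1}\operatorname{tr}(MN^\top),\qquad |M|^2=\langle M,M\rangle .$$
The loss of an estimator $\widetilde\Sigma$ is $|\widetilde\Sigma-\Sigma|^2$.

### 2.1. The shrinkage benchmark

Let $c>0$, and let $H$ be a probability distribution with compact support in $(0,\infty)$. Let $F$ be the limiting spectral distribution of the sample covariance matrix when $p/n\to c$ and the population spectral distribution tends to $H$. For $z\in\mathbb C^+$ let $\zeta=\zeta(z)\in\mathbb C^+$ be the unique solution of the Marchenko–Pastur equation
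$$z=\zeta+c\zeta\int\frac{t}{\zeta-t}\,dH(t).\tag{1}$$
By Silverstein and Choi [17], $\zeta$ extends continuously to $(0,\infty)$. Moreover, $F$ consists of an atom of mass $(1-1/c)_+$ at zero and a density carried by the bounded open set $O=\{\lambda>0:\operatorname{Im}\zeta(\lambda)>0\}$.

For $\lambda\in O$ let $\pi_\lambda$ be the probability measure proportional to $t|\zeta(\lambda)-t|^{-2}dH(t)$, and put
$$\delta(\lambda)=\int t\,d\pi_\lambda(t),\qquad \omega(\lambda)=\int t^{-1}d\pi_\lambda(t).$$
If $c>1$, the values at zero are fixed by $\int\delta\,dF=\int t\,dH$ and $\int\omega\,dF=\int t^{-1}dH$. These are the shrinkage functions of [11] for the covariance matrix and its inverse. The limiting risk of optimal nonlinear shrinkage is
$$r_c(H)=\int t^2dH-\int\delta^2dF .$$
We also put $\xi(x)=x\,\omega(x^2)$ and
$$L_c(H)=\sup\left\{\Big(\frac{\xi(x)-\xi(y)}{y-x}\Big)_+:\ 0<x<y,\ \ x^2,y^2\in O\right\}.$$
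Thus $L_c(H)=0$ exactly when $\xi$ is nondecreasing.

### 2.2. The Bayes benchmark

Suppose that $\Sigma=A+UDU^\top$, where $U$ is a Haar orthogonal matrix. An oracle who knows $A$ and $D$ has the optimal risk
$$\mathcal B_n(A,D)=E\,\big|\Sigma-E[\Sigma\mid X]\big|^2 .$$
To describe its limit, let $\mathbf a,\mathbf b,\mathbf w$ be freely independent elements of a von Neumann algebra with tracial state $\varphi$. Their laws are $\mu$, $H$ and the Marchenko–Pastur law with mean $1$ and variance $c$. Put $\boldsymbol\sigma=\mathbf a+\mathbf b$, $\mathbf s=\boldsymbol\sigma^{1/2}\mathbf w\boldsymbol\sigma^{1/2}$ and $\|\mathbf y\|_\varphi^2=\varphi(\mathbf y^*\mathbf y)$. Define
$$\rho_c(\mu,H)=\inf_q\|\boldsymbol\sigma-q(\mathbf a,\mathbf s)\|_\varphi^2,\tag{2}$$
where $q$ ranges over real polynomials in two noncommuting variables. For each fixed degree, (2) is a finite least squares problem determined by $c$ and the moments of $\mu$ and $H$.

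### 2.3. Implementable algorithm

**Algorithm**

1. Let $m=\lceil\sqrt n\rceil$. Let $S_1$ and $S_2$ be the sample covariance matrices of the first $n-m$ and the last $m$ observations.
2. Set to zero the entries of $S_1$ whose absolute value is at most $\tau_n=(\log p)/\sqrt n$. Clip the eigenvalues of the result to $[0,3\|S_1\|]$, and call this matrix $T$.
3. Let $V$ be the linear span of $\operatorname{diag}(S_1)$ and of all products
$$I,\ T,\ S_1,\ T^2,\ TS_1,\ S_1T,\ S_1^2,\ \dots$$
with at most $\log_2p$ factors.
4. Project $S_2$ orthogonally onto $V$. Output the positive semidefinite part $\widehat\Sigma$ of the projection.

The space $V$ is closed under transposition, so the projection is symmetric. Since $\dim V\le2p$, the algorithm needs $O(p^4+np^2)$ arithmetic operations and three eigendecompositions.

## 3. Theoretical Properties

All limits are taken as $p\to\infty$. The numbers $K\ge1$ and $a\in[0,K]$ are fixed.

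**Conditions**

(C1) $p/n\to c\in(0,\infty)$ and $\Sigma=A+B$. The matrix $A$ is deterministic with $0\preceq A\preceq aI$, and $B=UDU^\top$ with $U$ orthogonal. The deterministic diagonal matrix $D$ has diagonal entries in $[1/K,K]$, and its spectral distribution tends to $H$.

(C2) $A$ has at most $sp$ nonzero entries, where $1\le s=o(p/\log^2p)$.

(C3) $U$ is deterministic, and all entries of $B-\bar bI$ are at most $(\log p)^{2/3}/\sqrt p$ in absolute value, where $\bar b=\operatorname{tr}(D)/p$.

(C4) $U$ is Haar distributed, and the spectral distribution of $A$ tends to $\mu$.

(C5) $aL_c(H)<1$.

**Remark 1.** Conditions (C3) and (C4) are alternatives. The first is a spikiness condition of the kind used in [1]. The second is the random rotation used in the experiments of [19], and under it expectations include the average over $U$. A multiple of $I$ can be moved from $A$ to $B$, so $a$ need only bound the range of the spectrum of the sparse part.

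We begin with a finite-sample inequality that needs none of these conditions.

**Theorem 1.** *For every $\Sigma$,*
$$E|\widehat\Sigma-\Sigma|^2\le E\min_{M\in V}|M-\Sigma|^2+\frac{4\|\Sigma\|^2}{\sqrt n}.$$

Let $H_a$ be the distribution $H$ shifted to the right by $a$.

**Theorem 2.** *Given $a$, $D$ and $s$, let $\Theta_p$ be the set of matrices $A+B$ allowed by (C1)–(C3). Then*
$$\lim\ \inf_{\widetilde\Sigma}\sup_{\Sigma\in\Theta_p}E|\widetilde\Sigma-\Sigma|^2=\lim\ \sup_{\Sigma\in\Theta_p}E|\widehat\Sigma-\Sigma|^2=r_c(H_a),$$
*where the infimum is over all estimators.*

In the minimax sense, an unknown sparse matrix therefore costs exactly as much as the known matrix $aI$. The estimator uses none of $a$, $D$ and $s$. The next theorem gives optimality at each $A$, and not only at the least favourable one.

**Theorem 3.** *Suppose that (C1), (C2) and (C4) hold.*

1. *We have $\limsup E|\widehat\Sigma-\Sigma|^2\le\rho_c(\mu,H)$.*
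2. *If (C5) also holds, then*
$$\lim E|\widehat\Sigma-\Sigma|^2=\lim\mathcal B_n(A,D)=\rho_c(\mu,H).$$
*In particular, $E|\widehat\Sigma-E[\Sigma\mid X]|^2\to0$.*

Condition (C5) involves only the scalar equation (1). Let $[t_-,t_+]$ be the convex hull of the support of $H$, and let $m_j=\int t^jdH$.

**Proposition 1.**

1. *If $t_+/t_-\le1+\dfrac{2\sqrt c}{5(1+\sqrt c)}$, then $L_c(H)=0$.*
2. *If $m_2<2m_1^2$, then $L_c(H)=0$ for all sufficiently large $c$. For every $H$, we have $\limsup_{c\to\infty}L_c(H)\le(1/m_1-2m_1/m_2)_+$.*
3. *If $H$ has finite support, then $L_c(H)<\infty$ for all but finitely many $c$.*

**Corollary 1.** *Assume (C1), (C2) and (C4). Whenever Proposition 1 gives $L_c(H)=0$, the estimator $\widehat\Sigma$ attains the oracle Bayes risk, however large the bound $a$ is.*

We do not know whether (C5) can be dropped from Theorem 3. Both (C5) and (C3) can be dropped if computing time is ignored.

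**Theorem 4.** *There is an estimator $\check\Sigma$, depending only on the data, $K$ and $s$, with the following properties under (C1) and (C2).*

1. *If $U$ is Haar distributed, then $E|\check\Sigma-\Sigma|^2\le\mathcal B_{n'}(A,D)+o(1)$, where $n'=n-\lceil n/\log p\rceil$.*
2. *For arbitrary deterministic $U$, we have $\limsup E|\check\Sigma-\Sigma|^2\le r_c(H_a)$. Hence the minimax limit in Theorem 2 is unchanged if (C3) is omitted.*

**Remark 2.** In Theorems 2 and 3, sparsity is used only to show that $T$ has bounded norm and estimates $A+\bar bI$ consistently. Any preliminary estimator with these two properties can replace $T$. Under (C5), Theorem 3 therefore also gives optimal nonlinear shrinkage toward a general known or consistently estimated target.

## 4. Comparison studies

Our comparison with weighted estimators is analytic. Consider the class
$$\mathcal W=\{M+\theta T:\ MS=SM,\ \theta\in\mathbb R\}.$$
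It contains every linear combination of $T$ with a linear or nonlinear shrinkage estimator. We take as the sparse part a multiple of the banded matrix used in [19].

**Theorem 5.** *Let $A_{ij}=\frac15(1-|i-j|/5)_+$ and $p/n\to c\in(0,1/2]$. Let $D$ have $\lfloor cp\rfloor$ diagonal entries equal to $2$ and the others equal to $1$, and let $U$ be Haar distributed. There is an absolute constant $C$ such that*
$$P\Big(\inf_{M\in\mathcal W}|M-\Sigma|^2\ge c/C\Big)\to1,\qquad \limsup E|\widehat\Sigma-\Sigma|^2\le Cc^2 .$$

The ratio of the two losses is thus unbounded as $c\downarrow0$. In this example $\operatorname{diag}(S)$ is asymptotically a multiple of $I$. The weighted estimator of [19], run with the threshold $\tau_n$, is therefore within $o_P(1)$ of $\mathcal W$.

The dense part in the experiments of [19] has eigenvalues proportional to $1,3,10$, with frequencies $0.2,0.4,0.4$. For this spectrum $m_2/m_1^2=43.8/29.16<2$. By Corollary 1, once $p/n$ is large enough, no estimator improves asymptotically on $\widehat\Sigma$ in that Gaussian design, whatever positive multiples of the two parts are taken.

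## Appendix

We write $|M|_2=(E|M|^2)^{1/2}$, and $C$ denotes constants that do not depend on $p$. A *standard matrix* is a $p\times n$ matrix with i.i.d. $N(0,1/n)$ entries.

Under (C1), the spectral norms of standard matrices, data matrices and sample covariance matrices based on $n-o(n)$ observations have bounded moments of all orders. With probability tending to one they are smaller than a constant $K_1$. Under (C4), concentration on the orthogonal group gives
$$P\big(|(B-\bar bI)_{ij}|>x\big)\le2e^{-px^2/C},$$
so the bound in (C3) holds with probability tending to one.

Let $\mathcal P_k$ be the set of polynomials in two noncommuting variables with degree at most $k$ and coefficients in $[-k,k]$. Put
$$e_k(M)=\min_{q\in\mathcal P_k}|M-q(A,S)| .$$
We call a sequence of random matrices $M$ *approximable* if $\lim_k\limsup_pE\,e_k(M)^2=0$. The function $e_k$ is 1-Lipschitz and satisfies $e_k(M)\le|M|$. Hence $M$ is approximable if, for each $\varepsilon>0$, some approximable $M'$ satisfies $\limsup|M-M'|_2\le\varepsilon$. Adding a fixed polynomial in $A$ preserves approximability.

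**Proof of Theorem 1.** Condition on the first $n-m$ observations, and let $\Pi$ be the projection onto $V$. Then
$$|\Pi S_2-\Sigma|^2=|\Pi\Sigma-\Sigma|^2+|\Pi(S_2-\Sigma)|^2 .$$
If $N$ has Frobenius norm one, then $\operatorname{var}(\operatorname{tr}NS_2)\le2\|\Sigma\|^2/m$. Summing over an orthonormal basis of $V$ bounds the mean of the last term by $2\|\Sigma\|^2\dim V/(mp)\le4\|\Sigma\|^2/m$. Taking the positive part is a projection onto a convex set containing $\Sigma$, so it does not increase the loss. □

The remaining proofs use four lemmas.

**Lemma 1.** *Assume (C1), (C2) and either (C3) or (C4). For every fixed $k$,*
$$E|\widehat\Sigma-\Sigma|^2\le E\,e_k(\Sigma)^2+o(1).$$
*Consequently $|\widehat\Sigma-\Sigma|_2\le|M-\Sigma|_2+o(1)$ for every approximable $M$.*

*Proof.* Put $A_0=A+\bar bI$. By Bernstein's inequality, the largest entry of $S_1-\Sigma$ is $O_P(\sqrt{\log p/n})$. With probability tending to one, all entries of $S_1-A_0$ are therefore at most $\tau_n/2$ in absolute value. The thresholded matrix then vanishes wherever $A_0$ does, and differs from $A_0$ by at most $3\tau_n/2$ elsewhere. Its squared distance from $A_0$ is at most $3(s+1)\tau_n^2\to0$.

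Testing $S_1$ on a leading eigenvector of $\Sigma$ shows that $\|A_0\|\le2\|\Sigma\|\le3\|S_1\|$ with probability tending to one. Clipping is then a projection onto a convex set containing $A_0$. Hence $|T-A_0|\to0$ in probability.

Next, $S-S_1=(m/n)(S_2-S_1)$ and $E|S_2|^2=O(1+p/m)$, so $|S-S_1|_2\to0$. Replacing one factor at a time in each product gives
$$\sup_{q\in\mathcal P_k}|q(T-\bar bI,S_1)-q(A,S)|\to0\quad\text{in probability}.$$
For large $p$, all the matrices $q(T-\bar bI,S_1)$ lie in $V$. Both $\min_{M\in V}|M-\Sigma|$ and $e_k(\Sigma)$ are at most $2K$, so Theorem 1 gives the first claim. The second follows from $e_k(\Sigma)\le|\Sigma-M|+e_k(M)$. □

**Lemma 2.** *Assume (C1). Let $R$ be a fixed continuous function of $A$, and let $G_1,\dots,G_N$ be independent standard matrices, independent of $X$. Let $Q$ be a fixed $p\times p$ polynomial expression in $R,X,G_1,\dots,G_N$ and their transposes. Then $E[Q\mid X]$ is approximable.*

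*Proof.* Apply Wick's formula to each monomial of $Q$. A monomial with an odd number of Gaussian factors has mean zero. Regard a monomial with $2j$ Gaussian factors as a path of matrix indices. Pairing two Gaussian factors contributes $1/n$, deletes those factors, and rejoins the four loose ends. This raises the number of connected components by at most one.

Each complete pairing thus contributes $n^{-j}$ times one open path and at most $j$ closed loops. The open path is a product of copies of $R$ and $XX^\top=S$. Each loop is either $n$ or the trace of such a product, and so is $O(n)$ when $\|X\|\le K_1$.

On this event, $E[Q\mid X]$ is a polynomial in $(R,S)$ of bounded degree, with bounded random coefficients. By the Weierstrass theorem, $R$ can be replaced by a polynomial in $A$ with arbitrarily small error. The complementary event contributes $o(1)$, because $E|Q|^4$ is bounded. □

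For an odd function $\psi$ and a rectangular matrix $Y$, let $\psi(Y)$ be obtained by applying $\psi$ to the singular values of $Y$.

**Lemma 3.** *Let $\psi$ be odd and Lipschitz, with $\psi(x)+Lx$ nondecreasing. Then*
$$|\psi(Y)-\psi(Y')|\le\operatorname{Lip}(\psi)|Y-Y'|,\qquad\langle\psi(Y)-\psi(Y'),Y-Y'\rangle\ge-L|Y-Y'|^2 .$$
*If $f$ is smooth with compact support, then $Y\mapsto f(YY^\top)$ is Lipschitz for $|\cdot|$, uniformly in the dimensions.*

*Proof.* Let $M$ and $M'$ be symmetric, with eigenpairs $(\alpha_i,u_i)$ and $(\alpha'_j,u'_j)$. For any functions $h_1,h_2$,
$$\operatorname{tr}\prod_{l=1}^2\big(h_l(M)-h_l(M')\big)=\sum_{i,j}(u_i^\top u'_j)^2\prod_{l=1}^2\big(h_l(\alpha_i)-h_l(\alpha'_j)\big).$$
Apply this to $M=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ and the corresponding $M'$. The only nonzero blocks of $\psi(M)$ are $\psi(Y)$ and its transpose, and the upper left block of $f(M^2)$ is $f(YY^\top)$. □

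Now let $Y=B^{1/2}G$, with $G$ standard and independent of $B$, and let $W=YY^\top$. Let $g(t)$ be $t$ or $1/t$, and write $\delta_g$ for $\delta$ or $\omega$ respectively. Ledoit and Péché [11] proved that, almost surely for $z\in\mathbb C^+$,
$$\frac1p\operatorname{tr}\big[g(B)(W-z)^{-1}\big]\to\frac{\zeta}{z}\int\frac{g(t)}{t-\zeta}\,dH(t).$$
The limit is the Stieltjes transform of a measure dominated by $KF$. Since $\operatorname{Im}\{\zeta/(t-\zeta)\}=t\operatorname{Im}\zeta/|\zeta-t|^2$, Stieltjes inversion identifies this measure as $\delta_g\,dF$. Thus
$$\langle g(B),f(W)\rangle\to\int f\delta_g\,dF\quad\text{in }L^1.\tag{3}$$
This holds for every bounded function $f$ on $[0,\infty)$ that is continuous $F$-almost everywhere, and for every polynomial.

Statement (3) concerns averages over many eigenvectors. The next lemma upgrades it to convergence of the posterior mean. Individual eigenvectors were treated by Lin and Pan [14] under regularity assumptions on $H$, which are not needed here.

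**Lemma 4.** *Let $U$ be Haar distributed and put $M_g=E[g(B)\mid Y]$. For every bounded continuous $f$,*
$$E|M_g-f(W)|^2\to\int(\delta_g-f)^2dF .$$
*In particular, $E|B-E[B\mid Y]|^2\to r_c(H)$.*

*Proof.* By (3), $E\langle M_g,f(W)\rangle\to\int f\delta_g\,dF$. It therefore suffices to prove that $E|M_g|^2\to\int\delta_g^2dF$. The lower bound follows from $|M_g|^2\ge2\langle M_g,f(W)\rangle-|f(W)|^2$ by letting $f$ approach $\delta_g$ in $L^2(F)$.

For the upper bound, work in an eigenbasis of $W$, with eigenvalues $\lambda_i$. The posterior density of $U$ is proportional to $\exp\{-\frac n2\operatorname{tr}(B^{-1}W)\}$. It is invariant under sign changes of the basis vectors, so $M_g$ is diagonal, with entries $d_i\in[0,K]$.

Conjugate $B$ by a rotation in the $(i,j)$ plane. At angle zero, the derivative of $g(B)_{ij}$ is $g(B)_{jj}-g(B)_{ii}$, and that of $\operatorname{tr}(B^{-1}W)$ is $2(\lambda_i-\lambda_j)(B^{-1})_{ij}$. Invariance of the Haar measure gives
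$$d_j-d_i=n(\lambda_i-\lambda_j)\,E\big[g(B)_{ij}(B^{-1})_{ij}\mid Y\big].$$
By the Cauchy–Schwarz inequality, there are numbers $w_{ij}\ge0$ with
$$|d_i-d_j|\le w_{ij}|\lambda_i-\lambda_j|,\qquad\sum_{i,j}w_{ij}\le K^2np .$$

Suppose that $\|W\|<K_1$. At level $l$, divide $[0,K_1)$ into $2^l$ equal half-open cells. Write $i\sim_lj$ if $\lambda_i$ and $\lambda_j$ share a cell, which requires $2^l|\lambda_i-\lambda_j|\le K_1$. Summing a geometric series gives
$$\sum_{l\ge1}\frac{2^l}{p^2}\sum_{i\sim_lj}(d_i-d_j)^2\le\frac{2K_1K^3n}{p}\le C.$$
For a cell $J$, let $\nu_J$ be the fraction of eigenvalues in $J$. Let $\bar d_J$ and $v_J$ be the empirical mean and variance of the corresponding $d_i$. The $l$th term above equals $2^{l+1}\sum_J\nu_J^2v_J$. For any $N$, some level $l\le N$ therefore satisfies
$$\sum_J\nu_Jv_J\le\Big(\sum_J\nu_J^2v_J\Big)^{1/2}(2^lK^2)^{1/2}\le\frac{C}{\sqrt N}.$$
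Refining the partition does not increase the left side. At level $N$ we obtain
$$|M_g|^2\le\sum_J\nu_J\bar d_J^{\,2}+C/\sqrt N .$$
We have $\nu_J\to F(J)$ in probability. Taking conditional expectations in (3) gives $\nu_J\bar d_J\to\int_J\delta_g\,dF$ in probability. By the Cauchy–Schwarz inequality on each cell, the limit of the sum is at most $\int\delta_g^2dF$. Since $|M_g|\le K$, we may take expectations and then let $N\to\infty$. □

**Proof of Theorem 2.** For the lower bound, take $A=aI$ and let $U$ be Haar distributed. By Lemma 4 applied to $aI+B$, the Bayes risk tends to $r_c(H_a)$. This prior gives mass $1-o(1)$ to $\Theta_p$. Every estimator may be projected onto $\{M:0\preceq M\preceq2KI\}$, which makes the loss bounded. Hence the minimax risk is at least $r_c(H_a)-o(1)$.

For the upper bound, take any sequence $\Sigma\in\Theta_p$. Let $G$ be an independent standard matrix and put $\widetilde X=X+(aI-A)^{1/2}G$. This is a data matrix with population covariance $aI+B$. For a polynomial $f$, define
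$$M=A-aI+E[f(\widetilde X\widetilde X^\top)\mid X].$$
By Lemma 2, $M$ is approximable. Let $F_a$ and $\delta_a$ be the objects of Section 2.1 associated with $H_a$. Jensen's inequality and (3) give
$$E|M-\Sigma|^2\le E|f(\widetilde X\widetilde X^\top)-aI-B|^2\to r_c(H_a)+\int(f-\delta_a)^2dF_a .$$
Polynomials are dense in $L^2(F_a)$, so Lemma 1 yields $\limsup E|\widehat\Sigma-\Sigma|^2\le r_c(H_a)$. □

**Proof of Theorem 3.** Independent orthogonally invariant matrices are asymptotically free from each other and from deterministic matrices [5]. Hence normalized traces of polynomials in $(A,B,S)$ converge in probability to their values at $(\mathbf a,\mathbf b,\mathbf s)$. Since $\mathcal P_k$ is compact and $e_k(\Sigma)\le2K$,
$$E\,e_k(\Sigma)^2\to\rho^{(k)}:=\min_{q\in\mathcal P_k}\|\boldsymbol\sigma-q(\mathbf a,\mathbf s)\|_\varphi^2 .\tag{4}$$
As $\rho^{(k)}\downarrow\rho_c(\mu,H)$, Lemma 1 proves the first statement.

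For the second statement it suffices to show that $M^*=E[\Sigma\mid X]$ is approximable. Indeed, (4) and $e_k(\Sigma)\le|\Sigma-M^*|+e_k(M^*)$ then give $\rho_c(\mu,H)\le\liminf\mathcal B_n(A,D)$, while
$$E|\widehat\Sigma-\Sigma|^2=\mathcal B_n(A,D)+E|\widehat\Sigma-M^*|^2 .$$

Put $R=A^{1/2}$, $L=L_c(H)$ and $\eta=1-aL>0$. Realize the data as
$$X=Y+RZ,\qquad Y=B^{1/2}G,$$
where $G$ and $Z$ are standard and $U,G,Z$ are independent. The density $h$ of $Y$ is a compact mixture of Gaussian densities, and
$$\nabla\log h(Y)=-n\,\Xi(Y),\qquad\Xi(Y)=E[B^{-1}\mid Y]\,Y .$$
Fix $\varepsilon>0$.

*Step 1: approximation of the score.* Set $\xi(0)=0$ and $O'=\{0\}\cup\{x>0:x^2\in O\}$. On $O'$ the function $\xi$ is bounded and nonnegative, and $\xi(x)+Lx$ is nondecreasing. Extend $\xi$ to $x\ge0$ by
$$x\mapsto\Big(\sup_{y\in O',\,y\le x}\{\xi(y)-L(x-y)\}\Big)_+,$$
and to $x<0$ by oddness. The extension is bounded, and it becomes nondecreasing after $Lx$ is added.

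Convolve the extension with a narrow, even, smooth probability density. This gives a smooth, odd, bounded Lipschitz function $\psi$ such that $\psi(x)+Lx$ is nondecreasing. By dominated convergence we can arrange that
$$\int\{\psi(\sqrt\lambda)-\sqrt\lambda\,\omega(\lambda)\}^2dF(\lambda)\le\varepsilon^2 .$$
For a bounded continuous function $f_0$,
$$|\Xi(Y)-\psi(Y)|\le\|Y\|\,\big|E[B^{-1}\mid Y]-f_0(W)\big|+|f_0(W)Y-\psi(Y)| .$$
The square of the last term converges to $\int\{\sqrt\lambda f_0(\lambda)-\psi(\sqrt\lambda)\}^2dF$. Apply Lemma 4 to the other term and let $f_0\to\omega$ in $L^2(F)$. This gives
$$\limsup|\Xi(Y)-\psi(Y)|_2\le\varepsilon.\tag{5}$$

*Step 2: a contracting diffusion.* Given $X$, the density of $Z$ is proportional to $\exp\{-\frac n2\operatorname{tr}ZZ^\top\}\,h(X-RZ)$. Let $\beta_t$ be an independent $p\times n$ Brownian motion whose entries have variance $t/n$. Consider
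$$dZ_t=\{-Z_t+R\,\Xi(X-RZ_t)\}\,dt+\sqrt2\,d\beta_t,\qquad Z_0=Z,$$
$$dZ'_t=\{-Z'_t+R\,\psi(X-RZ'_t)\}\,dt+\sqrt2\,d\beta_t,\qquad Z'_0=0 .$$
Both drifts are locally Lipschitz with linear growth. The first equation is the Langevin diffusion of the conditional law of $Z$, started in equilibrium. With $Y_t=X-RZ_t$, the pair $(X,Y_t)$ therefore has the law of $(X,Y)$ for every $t$.

The difference $\Delta_t=Z_t-Z'_t$ is differentiable in $t$. By Lemma 3,
$$\frac12\frac{d}{dt}|\Delta_t|^2\le-|\Delta_t|^2+L|R\Delta_t|^2+\sqrt a\,|\Delta_t|\,|\Xi(Y_t)-\psi(Y_t)| .$$
The first two terms on the right sum to at most $-\eta|\Delta_t|^2$. Since $|Z|_2=1$, the inequalities of Gronwall and Minkowski together with (5) give
$$\limsup|\Delta_t|_2\le e^{-\eta t}+\sqrt a\,\varepsilon/\eta .$$
Fix $t$ such that $e^{-\eta t}\le\varepsilon$.

*Step 3: reduction to a polynomial.* Let $u=t/N\le1$ and $G_j=u^{-1/2}(\beta_{ju}-\beta_{(j-1)u})$. These are independent standard matrices, independent of $X$. The Euler scheme for $Z'$ is
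$$Z^{(0)}=0,\qquad Z^{(j+1)}=(1-u)Z^{(j)}+uR\,\psi(X-RZ^{(j)})+\sqrt{2u}\,G_{j+1}.\tag{6}$$
In the norm $|\cdot|$, the drift of $Z'$ has Lipschitz constant at most $1+a\operatorname{Lip}(\psi)$, and its size at zero is at most $\sqrt a\sup|\psi|$. Also $|\beta_u|_2=\sqrt u$. Thus the increments of $Z'$ over one step are at most $C\sqrt u$ in $|\cdot|_2$. Gronwall's inequality gives $|Z^{(N)}-Z'_t|_2\le C\sqrt u$, with $C$ independent of $p$ and $N$. Fix $N$ so that this is at most $\varepsilon$.

Let $\mathcal E$ be the event that $X,G_1,\dots,G_N$ all have norm at most $K_1$, and put
$$K_2=K_1+\sqrt a\,N\{u\sqrt a\,(\sup|\psi|+1)+\sqrt{2u}\,K_1\}.$$
Choose an odd polynomial within $\varepsilon'\le1$ of $\psi$ on $[-K_2,K_2]$. Let $\widetilde Z^{(j)}$ be the iterates (6) with this polynomial in place of $\psi$. On $\mathcal E$, induction gives $\|X-R\widetilde Z^{(j)}\|\le K_2$ and
$$|\widetilde Z^{(j+1)}-Z^{(j+1)}|\le\{1+ua\operatorname{Lip}(\psi)\}\,|\widetilde Z^{(j)}-Z^{(j)}|+u\sqrt a\,\varepsilon' .$$
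For small $\varepsilon'$, the final error on $\mathcal E$ is at most $\varepsilon$. The complement of $\mathcal E$ contributes $o(1)$, since all the iterates have bounded moments.

Hence $P=X-R\widetilde Z^{(N)}$ is a fixed polynomial expression in $R,X,G_1,\dots,G_N$ and their transposes, and
$$\limsup|Y_t-P|_2\le\sqrt a\,(3+\sqrt a/\eta)\,\varepsilon.\tag{7}$$

*Step 4: the posterior mean.* Since $Z$ is independent of $(B,Y)$, we have $E[B\mid X]=E\{E[B\mid Y]\mid X\}$. Given $\varepsilon_0>0$, choose a smooth compactly supported $f$ with $\int(f-\delta)^2dF\le\varepsilon_0^2$. By Lemma 4,
$$\limsup\big|E[B\mid X]-E[f(YY^\top)\mid X]\big|_2\le\varepsilon_0 .$$
We may replace $Y$ by $Y_t$ in the second conditional expectation. Take $\varepsilon$ small in terms of $f$ and $\varepsilon_0$. By Lemma 3 and (7), replacing $Y_t$ by $P$ then costs at most $\varepsilon_0+o(1)$.

Finally, $\|P\|$ is bounded on $\mathcal E$, so $f$ can be replaced by a polynomial $f_1$ at a further cost of $\varepsilon_0+o(1)$. By Lemma 2, $E[f_1(PP^\top)\mid X]$ is approximable. As $\varepsilon_0$ is arbitrary, so is $M^*=A+E[B\mid X]$. □

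**Proof of Proposition 1.** Let $\lambda\in O$, $\zeta=\zeta(\lambda)$ and $v=\operatorname{Im}\zeta$. Equation (1) and its imaginary part read
$$\lambda=\zeta+cm_1+c\int\frac{t^2\,dH}{\zeta-t},\qquad c\int\frac{t^2\,dH}{|\zeta-t|^2}=1.\tag{8}$$
Let $J=c\int t^2|\zeta-t|^{-4}dH$. Let $t_*$ and $\sigma_*^2$ be the mean and variance of $t$ under the probability measure $J^{-1}ct^2|\zeta-t|^{-4}dH$. By (8),
$$\kappa:=J|\zeta-t_*|^2=1-J\sigma_*^2,\qquad\frac{d\lambda}{d\zeta}=c\int t^2\Big\{\frac1{|\zeta-t|^2}-\frac1{(\zeta-t)^2}\Big\}dH=2ivJ(\bar\zeta-t_*).$$
Thus $\zeta'=(\zeta-t_*)/(2iv\kappa)$, and
$$\frac{d}{d\lambda}\log|\zeta-t|^{-2}=-2\operatorname{Re}\frac{\zeta'}{\zeta-t}=\frac{t-t_*}{\kappa|\zeta-t|^2}.$$
Differentiating $\omega(\lambda)=\int t^{-1}d\pi_\lambda$ gives
$$\xi'(\sqrt\lambda)=\omega(\lambda)+\frac{2\lambda}{\kappa}\operatorname{cov}_{\pi_\lambda}\Big(\frac1t,\ \frac{t-t_*}{|\zeta-t|^2}\Big).\tag{9}$$

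Put $\gamma=\sqrt{cm_2}$ and $w=t_+-t_-$. By (8) and the intermediate value theorem, $|\zeta-t|=\gamma$ for some $t\in[t_-,t_+]$. Hence
$$\gamma-w\le|\zeta-t|\le\gamma+w\qquad\text{for all }t\in[t_-,t_+].\tag{10}$$

Suppose that $\gamma>w$, and let $\lambda$ approach a boundary point of $O$. Every limit point of $\zeta(\lambda)$ is real. For a positive boundary point this follows from continuity, and at zero it holds because (1) has no nonreal solution for $z=0$. By (10), such a limit point lies outside $[t_-,t_+]$. The second equation in (8) has exactly two real solutions there, and each determines $\lambda$. So $O$ is an interval, and $L_c(H)=\sup(-\xi')_+$.

For part 1, put $\theta=w/(\gamma-w)$. The hypothesis gives $w\le2\gamma/\{5(1+\sqrt c)\}$. Hence $(1+\sqrt c)\theta\le2/3$, and also $t_+/t_-\le7/5$. By (8) and (10), $\kappa\ge1-\theta^2/4\ge8/9$. The covariance in (9) is at most $\theta^2/(2t_-t_+)$ in absolute value. Since $\omega\ge1/t_+$ and $\lambda\le t_+(1+\sqrt c)^2$,
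$$t_+\xi'\ge1-\frac{t_+}{t_-}\cdot\frac{(1+\sqrt c)^2\theta^2}{\kappa}\ge1-\frac75\cdot\frac49\cdot\frac98>0 .$$

For part 2, let $c\to\infty$. By (8) and (10), uniformly on $O$ we have $|\zeta-t|^2/c\to m_2$, $\lambda/c\to m_1$, $\kappa\to1$ and $d\pi_\lambda/dH\to t/m_1$. Therefore, uniformly,
$$\xi'\to\frac1{m_1}+\frac{2m_1}{m_2}\Big(1-\frac{m_2}{m_1^2}\Big)=\frac{2m_1}{m_2}-\frac1{m_1}.$$

For part 3, equation (8) keeps $\zeta$ bounded and away from the atoms of $H$. Its second part has finitely many real solutions, so $O$ has finitely many components by the boundary argument above. Also $\xi$ extends continuously to the closure of its domain. By (9), $\xi$ is therefore Lipschitz unless $\inf_O\kappa=0$.

In the latter case, some real limit point $\zeta_0$ satisfies both $c\int t^2(\zeta_0-t)^{-2}dH=1$ and $\int t^2(\zeta_0-t)^{-3}dH=0$. The second equation has finitely many solutions, and each of them determines $c$ through the first. □

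**Proof of Theorem 4.** Consider all triples $(A,D,a)$ that satisfy the bounds in (C1) and (C2). Choose among them a $p^{-5}$-net for the entrywise maximum norm. It can be taken with logarithmic cardinality $O(sp\log p)=o(p^2/\log p)$.

For each net point $(A',D',a')$, form two candidates from the first $n'$ observations.

1. The first is the posterior mean of $\Sigma$ under the Haar model $A'+UD'U^\top$.
2. For the second, add independent $N(0,a'I-A')$ vectors to the observations. Compute the posterior mean of $UD'U^\top$ under the Haar model $a'I+UD'U^\top$, and add $A'$.

All candidates have norm at most $2K$. Let $S'$ be the sample covariance matrix of the remaining $m'=n-n'$ observations, and let $\check\Sigma$ be the candidate closest to $S'$.

Conditionally on $U$ and the candidates, Bernstein's inequality gives, for each candidate $M$ and $0<\varepsilon\le1$,
$$P\big(|\langle M,S'-\Sigma\rangle|>\varepsilon\big)\le2\exp(-\varepsilon^2m'p/C).$$
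Since $m'p\asymp p^2/\log p$, all these inner products are uniformly $o_P(1)$. Moreover, $|M-S'|^2-|M-\Sigma|^2$ equals $-2\langle M,S'-\Sigma\rangle$ plus a term that does not depend on $M$. The losses are bounded, so the risk of $\check\Sigma$ exceeds that of any given candidate by at most $o(1)$.

Take the net point closest to the true triple, and put $\Sigma'=A'+UD'U^\top$. The Frobenius distance between $\Sigma$ and $\Sigma'$ is $O(p^{-4})$. By Pinsker's inequality, the two laws of the data are at total variation distance $o(1)$, uniformly in $U$. Risks of bounded estimators, and hence Bayes risks, change by $o(1)$ when $\Sigma$ is replaced by $\Sigma'$.

The first candidate now proves part 1. Under $\Sigma'$, the second candidate applies a rotation-equivariant rule to a sample with covariance $a'I+UD'U^\top$. Its risk is the same for all $U$, so it equals the corresponding Bayes risk. This tends to $r_c(H_a)$ by Lemma 4, which proves part 2. □

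**Proof of Theorem 5.** The matrix $A$ is Toeplitz, with a nonnegative (Fejér) symbol bounded by one. Thus $0\preceq A\preceq I$, and its limiting spectral distribution $\mu$ has variance $v_A=0.096$. The variance of $H$ is $v_B=c(1-c)\ge c/2$.

Write $[M,N]=MN-NM$. If $M$ commutes with $S$, then
$$2\|S\|\,|M+\theta T-\Sigma|\ge\big|[S,\Sigma-\theta T]\big| .\tag{11}$$
The square of the right side is a quadratic polynomial in $\theta$. By asymptotic freeness and the proof of Lemma 1, its coefficients converge in probability to those of $\|[\mathbf s,\mathbf y]\|_\varphi^2$, where $\mathbf y=\boldsymbol\sigma-\theta\mathbf a$.

For $\mathbf u,\mathbf v$ in the algebra generated by $\mathbf a$ and $\mathbf b$, freeness gives $\varphi(\mathbf w\mathbf u\mathbf w\mathbf v)=\varphi(\mathbf u\mathbf v)+c\,\varphi(\mathbf u)\varphi(\mathbf v)$. Hence
$$\|[\mathbf s,\mathbf y]\|_\varphi^2=\|[\boldsymbol\sigma,\mathbf y]\|_\varphi^2+2c\,\varphi(\boldsymbol\sigma)\min_{x\in\mathbb R}\varphi\{\boldsymbol\sigma(\mathbf y-x)^2\}.$$
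The first term equals $2\theta^2v_Av_B$. Since $\boldsymbol\sigma\ge1$, the second is at least $2c(1-\theta)^2v_A$. Their sum is at least $cv_A/2$ for all $\theta$.

The limiting quadratic has a positive leading coefficient, so the minima over $\theta$ converge as well. With probability tending to one, $\|S\|$ is bounded by an absolute constant. Now (11) gives the lower bound.

For the upper bound, Theorem 2 applies conditionally on $U$ whenever (C3) holds, and Theorem 1 bounds the conditional risk otherwise. So $\limsup E|\widehat\Sigma-\Sigma|^2\le r_c(H_1)$.

By Lemma 4, $r_c(H_1)$ is the limiting Bayes risk for the covariance $2I+\Pi$, where $\Pi$ is a uniformly random projection of rank $\lfloor cp\rfloor$. Estimate $\Pi$ by the leading sample eigenprojection $\widehat\Pi$ of the same rank. With probability tending to one, the sample covariance matrix is within $C\sqrt c$ of $2I+\Pi$ in spectral norm. The Davis–Kahan inequality then gives $\|\widehat\Pi-\Pi\|\le C\sqrt c$. Since $\widehat\Pi-\Pi$ has rank at most $2cp$, we obtain $|\widehat\Pi-\Pi|^2\le Cc^2$ with an absolute constant $C$. The loss is bounded, so $r_c(H_1)\le Cc^2$. □
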